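# Beyond Oracle Allocation: The Optimal Disagreement Law for Conformal Prediction under a Fixed Calibration Budget

Claude

*Autonomous unpublished manuscript*

## Abstract

Two class-wise conformal predictors calibrated on independent data return different prediction sets. Recent work attaches a demand $a_c$ to each of $C$ classes and shows that the best division of $M$ calibration examples gives an expected symmetric difference of $J^\star=(\sum_c a_c^{2/3})^{3/2}/\sqrt M$, to leading order. We show that this oracle value can be beaten when examples are drawn sequentially and the two calibrations share a random seed. Our rule, **Lazy Dithered Calibration (LDC)**, attains $J^\dagger=\sum_c a_c/\sqrt M$, so every class is asymptotically as stable as if it had received the entire budget. The gain is a factor of up to $\sqrt C$. LDC never exceeds the budget and has exact class-conditional coverage for every distribution. Its disagreement law requires only differentiability at the target quantile and no knowledge of the demands. We prove that its constant is locally minimax among all consistent set-valued rules, and that both sequential sampling and the seed are needed for the $\sqrt C$ gain. We also determine the finite-budget frontier, with constants independent of $C$: at distance $\mathcal E$ from the oracle sets, the least disagreement has order $J^\dagger+(J^\star)^2/\mathcal E$.

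## 1 Introduction

Conformal prediction guarantees coverage on average over the calibration sample, but the sets a user sees depend on which sample was drawn. This dependence is strongest when many classes share a small calibration budget, as in class-incremental learning.

The paper introducing BACA (Anonymous, 2026) quantifies the effect. Its main theorem states that a class calibrated on $m_c$ examples contributes $a_c/\sqrt{m_c}+o(m_c^{-1/2})$ to the expected symmetric difference between two runs. Minimizing the sum gives the allocation $m_c\propto a_c^{2/3}$ and the value $J^\star$. That analysis concerns one calibration rule, with sample sizes fixed beforehand. It leaves two questions: *(i)* what is the least disagreement that any rule can achieve with the same budget, and *(ii)* what does achieving it cost in coverage and accuracy?

We answer both. Suppose each threshold is rounded to a randomly shifted grid. Most classes reveal their grid cell after relatively few examples. A class needs a large sample only when its quantile is close to a cell boundary. Since this is rare, nearly the whole budget can be offered to every class in turn. The difficulty is to stop early without biasing coverage, to obey the budget on every run, and to lose nothing in the leading constant.

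Our contributions are as follows.

- **A smaller disagreement law.** LDC replaces $(\sum_c a_c^{2/3})^{3/2}$ by $\sum_c a_c$, under weaker smoothness assumptions and with exact finite-sample coverage (Theorem 1).
- **Optimality over all rules.** No locally consistent rule has a smaller local minimax constant. Fixed allocations cannot beat $J^\star$, however they process their data. With equal demands, rules without a seed cannot beat $0.69\,J^\star$ (Theorem 2).
- **The finite-budget frontier.** We give matching bounds on the trade-off between accuracy and disagreement, for heterogeneous demands and any number of classes, with no logarithmic gap (Theorem 3).

## 2 Related Work

**Conformal prediction and calibration stability.** Class-wise calibration and the variability of realized coverage are treated by Vovk et al. (2005) and Vovk (2012). The allocation problem and the quantities $a_c$ and $J^\star$ come from Anonymous (2026).

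The closest conformal method to ours is ReCal (Papamichalis et al., 2026). It rounds a single threshold upward on a shared random grid, at a fixed sample size, so that two runs coincide with high probability. That work also proves a lower bound by embedding a coin in the score distribution, and reports our disagreement criterion under the name *churn mass*. We use both the grid and the coin embedding. Theorem 2(ii) shows that rounding alone cannot improve on $J^\star$.

**Replicable algorithms.** Impagliazzo et al. (2022) introduced replicability with a shared seed. They used random rounding for upper bounds and the derivative of an acceptance probability for lower bounds. The idea of sampling a coin only until it is separated from a random threshold is due to Hopkins et al. (2024). They showed that it reduces the expected cost and gives polynomial savings for many coins, and they also considered approximate replication. Our algorithm builds on that mechanism.

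Aamand et al. (2025) obtained constant-factor optimal bounds for one coin. Banihashem et al. (2026) proved composition theorems for exact replication with nearly linear sample complexity. Hopkins et al. (2025) used the Poincaré–Miranda theorem to show that approximately replicable learning requires shared randomness. Our Theorem 2(iii) combines that tool with a Jacobian estimate.

These works give sample complexities up to constant or logarithmic factors. What we add is the exact constant under a hard joint budget, its compatibility with exact distribution-free coverage, and the frontier for heterogeneous classes.

**Dithering.** Subtractive dither makes a rounding error uniform and independent of the value being rounded (Schuchman, 1964). We match this error with noise added to the calibration scores, which avoids the over-coverage caused by rounding upward.

## 3 Preliminaries & Problem Setup

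**Class-wise calibration.** As in Theorems 1 and 2 of Anonymous (2026), we fix a task and its trained model. Class $c\in\{1,\dots,C\}$ has a real score $S_c(x)$ and an input law $P_c$. Deployment inputs have law $Q$. Let $F_c$ and $H_c$ be the CDFs of $S_c$ under $P_c$ and $Q$. For $\alpha\in(0,1)$, put

$$p=1-\alpha,\qquad \sigma^2=p\alpha,\qquad q_c=F_c^{-1}(p),\qquad \Gamma^\circ(x)=\{c:S_c(x)\le q_c\}.$$

**Rules with a fixed budget.** A *rule* draws independent examples one at a time, choosing the class of each draw from what it has seen. After at most $M$ draws it outputs a measurable set map $\Gamma$, which need not be a threshold map. Every inspected example counts against the budget.

A rule may use private randomness and a *seed*, both independent of the data. Two runs $A,B$ have the same seed, but independent data and independent private randomness. For an independent $X\sim Q$, define the disagreement and the error

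$$D=\mathbb E|\Gamma^A(X)\triangle\Gamma^B(X)|=\sum_cD_c,\qquad \mathcal E=\mathbb E|\Gamma(X)\triangle\Gamma^\circ(X)|=\sum_ce_c,$$

where $D_c$ and $e_c$ are the contributions of label $c$. Some control of $\mathcal E$ is necessary, since a rule that ignores its data can have $D=0$.

**Regularity.** Each theorem uses one of the following conditions, imposed on every class.

- **(A1)** $F_c$ and $H_c$ are differentiable at $q_c$, with derivatives $f_c,h_c>0$.
- **(A2)** Condition (A1) holds and both CDFs are continuously differentiable near $q_c$.
- **(A3)** For given scales $f_c,h_c>0$ and constants $\kappa\ge1$, $\delta>0$, both CDFs are absolutely continuous on $|z-q_c|\le\delta/f_c$. Their densities there lie in $[f_c/\kappa,\kappa f_c]$ and $[h_c/\kappa,\kappa h_c]$, respectively.

**Benchmarks.** In each case define

$$a_c=\frac{2\sigma}{\sqrt\pi}\frac{h_c}{f_c},\qquad m_c^\star=\frac{Ma_c^{2/3}}{\sum_da_d^{2/3}},\qquad J^\star=\frac{(\sum_ca_c^{2/3})^{3/2}}{\sqrt M},\qquad J^\dagger=\frac{\sum_ca_c}{\sqrt M}.$$

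Anonymous (2026) proves $D_c\sim a_c/\sqrt{m_c}$ for split conformal prediction, assuming local smoothness, a moment bound and an $L_1$ Bahadur representation. The minimum of $\sum_ca_c/\sqrt{m_c}$ under the budget is $J^\star$, attained at $m^\star$.

We have $J^\dagger\le J^\star\le\sqrt C\,J^\dagger$. The first inequality is strict whenever $C\ge2$, and the second is an equality for equal demands.

## 4 Theoretical Analysis of Sequential Calibration

We first give the law attained by LDC, then show that it is optimal, and finally describe the finite-budget trade-off. LDC is defined in Section 5 and outputs $\Gamma(x)=\{c:S_c(x)\le T_c\}$. All proofs are in Appendix A.

**Giving every class the whole budget.**

**Theorem 1 (Whole-budget disagreement law).**

*(i) For all admissible parameters and all laws $P_1,\dots,P_C$, LDC draws at most $M$ examples on every run, and*
$$\Pr_{X\sim P_c}\{c\in\Gamma(X)\}=1-\alpha\qquad\text{for every }c.$$

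*(ii) Fix $C$ and $\alpha$, and take any $\beta_M\to0$ with $\beta_M\sqrt M\to\infty$. LDC can be tuned using only $(C,\alpha,M,\beta_M)$ so that, under (A1),*
$$D=\frac{\sum_ca_c}{\sqrt M}+o(M^{-1/2}),\qquad \mathcal E=O(\beta_M),\qquad \mathbb E|F_c(T_c)-p|=O(\beta_M).$$

For 100 classes of equal demand, the limiting disagreement is one tenth of the oracle value $J^\star$. Split conformal prediction would need 100 times the budget to match it. The cost is that realized coverage fluctuates on the scale $\beta_M$, which may exceed $M^{-1/2}$ by an arbitrarily slowly growing factor.

The probability in (i) includes the seed. If validity is wanted for every value of the seed, add one grid width to each threshold. Coverage is then at least $1-\alpha$ given the seed, and (ii) still holds (Appendix A.3).

**Optimality of the constant.** A lower bound at a single distribution is impossible, because a rule could have $\Gamma^\circ$ built in. We therefore use arbitrarily small neighborhoods.

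For $\theta\in[-r,r]^C$ with $r\le\min(p,\alpha)/2$, reweight $P_c$ so that $\{S_c\le q_c\}$ has probability $p+\theta_c$. The conditional laws on this event and on its complement are unchanged, and so is $Q$. Write $D(\theta)$ and $\mathcal E(\theta)$ for the two criteria, the latter measured against the oracle sets of the reweighted laws.

A sequence of rules is *locally consistent* if $\sup_{\|\theta\|_\infty\le r}\mathcal E(\theta)\to0$ for some $r>0$. Its local disagreement constant is

$$\mathcal R=\lim_{r\downarrow0}\ \liminf_{M\to\infty}\ \sup_{\|\theta\|_\infty\le r}\sqrt M\,D(\theta).$$

**Theorem 2 (Local minimax disagreement).** *Assume (A2), and consider any locally consistent sequence of rules.*

*(i) We have $\mathcal R\ge\sum_ca_c$. The rule of Theorem 1(ii) is locally consistent and attains equality, also with $\limsup$ in place of $\liminf$.*

*(ii) If the class sample sizes are deterministic, then $\mathcal R\ge(\sum_ca_c^{2/3})^{3/2}$.*

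*(iii) If the rules use no seed, then $\mathcal R\ge\frac{\pi^{3/2}}8\,C^{3/2}(\prod_ca_c)^{1/C}$.*

These bounds do not assume valid coverage, and the rules may know everything except $\theta$. For equal demands, (iii) is about $0.696\sqrt C$ times the constant of LDC. Thus neither sequential sampling nor a seed gives the $\sqrt C$ gain alone.

**The accuracy–stability frontier.** The next result holds at finite $M$, and $C$ may grow with $M$.

**Theorem 3 (Finite-budget frontier).** *There are $k,K>0$, depending only on $(\alpha,\kappa,\delta)$, with the following property. Let $1\le L\le k\min_c\sqrt{m_c^\star}$ and $\tau=\sum_ce^{-km_c^\star}$.*

*(i) LDC can be tuned from $L$, $M$, $\alpha$, $\kappa$ and the scales $(f_c,h_c)$ so that every instance satisfying (A3) has*
$$\mathcal E\le K(LJ^\star+\tau),\qquad D\le K\Big(J^\dagger+\frac{J^\star}L+\tau\Big).$$

*(ii) Fix an instance satisfying (A3) and let $r=\frac12\min(\delta/\kappa,p,\alpha)$. Let bars denote averages over $\theta\in[-r,r]^C$. Every rule with $\bar{\mathcal E}\le LJ^\star$ has*
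$$\bar D\ge k\Big(J^\dagger+\frac{J^\star}L\Big).$$

The reweighted instances in (ii) satisfy (A3) with $(2\kappa,\delta/2)$ and the same scales, so (i) applies uniformly to them after adjusting the constants. Moreover, $\tau\le J^\dagger$ once $m_c^\star\ge k^{-1}\log(\sqrt M/a_c)$ for every $c$. In that regime, for $L$ between a constant and a constant multiple of $\min_c\sqrt{m_c^\star}$, the minimax disagreement at error level $\mathcal E=LJ^\star$ is

$$D\asymp J^\dagger+\frac{(J^\star)^2}{\mathcal E}.$$

Oracle allocation sits at the endpoint $D\asymp\mathcal E\asymp J^\star$. At the other end, take equal demands $a$, an average of $m=M/C$ examples per class, and a small constant coverage tolerance, so that $L\asymp\sqrt m$. If $C\ge m$, the optimal disagreement per class has order $a/m$ instead of $a/\sqrt m$.

## 5 LDC: Lazy Dithered Calibration

LDC has three components. *Dithered Rounding* discretizes a threshold without changing its expected coverage. *Nested Quantile Estimation* lets the rounded value be computed from part of the sample. *Sequential Budget Allocation* passes unused examples to later classes.

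Parameters are *admissible* if they consist of:

- grid widths $\beta_c>0$ and target sizes $\bar N_c\in(0,M]$;
- a reserve fraction $\eta\in(0,1/2]$ and integer reserves $b_c\ge1$ with $\sum_cb_c\le\eta M$;
- a confidence parameter $\lambda\ge\lambda_0:=\max\{2,\sqrt{\log(3/\min(p,\alpha))}\}$.

We drop the class index in the first two components.

### 5.1 Dithered Rounding

The seed contains one independent offset $U\sim\mathrm{Unif}[0,1)$ per class. Define

$$\operatorname{rd}(z)=\beta\big(\lfloor z/\beta+U\rfloor-U+\tfrac12\big),\qquad \operatorname{rd}(\pm\infty)=\pm\infty.$$

To each calibration score we add private noise, uniform on $[-\beta/2,\beta/2]$. The resulting scores $W_1,W_2,\dots$ have the continuous CDF $G=F^\beta$, where

$$F^\beta(z)=\frac1\beta\int_{-\beta/2}^{\beta/2}F(z+v)\,dv.$$

### 5.2 Nested Quantile Estimation

Given an integer horizon $N\ge b$, set

$$n_j=\lceil2^{-j}N\rceil,\qquad w_j=\lambda2^{3j/4}/\sqrt N,\qquad \ell=\min\{j\ge0:n_j\le b\}.$$

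Let $\hat G_j$ be the empirical CDF of $W_1,\dots,W_{n_j}$. Its quantile function is taken to be $-\infty$ at levels at most $0$, and $+\infty$ at levels above $1$. For $1\le j\le\ell$, let $\Pi_j$ be the projection onto

$$I_j=\big[\hat G_j^{-1}(p-3w_j),\ \hat G_j^{-1}(p+3w_j)\big].$$

For $u\in[0,1]$, let $\hat z_u$ be the order statistic of $W_1,\dots,W_N$ of rank $\lfloor(N+1)u+\omega\rfloor$. Here $\omega\sim\mathrm{Unif}[0,1)$ is private, and ranks $0$ and $N+1$ mean $-\infty$ and $+\infty$. Define

$$\hat q=\Pi_\ell\circ\cdots\circ\Pi_1(\hat z_u),\qquad T=\operatorname{rd}(\hat q).\tag{1}$$

Lemma 2 supplies a level $u$, depending only on $(N,b,\lambda,\alpha)$, for which $\mathbb EG(\hat q)=p$. One may instead use the explicit level $u=p+3e^{-\lambda^2}/\sqrt N$. Coverage is then at least $1-\alpha$, and all other conclusions are unchanged.

The projections computed from the fewest examples are applied last. Hence, after $n_j$ draws, we know with certainty that

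$$\hat q\in R_j:=\Pi_\ell\circ\cdots\circ\Pi_{j+1}(I_j).$$

If $\operatorname{rd}$ is constant on $R_j$, then $T$ is determined and sampling stops. Early stopping therefore introduces no error.

### 5.3 Sequential Budget Allocation

Each class pays for its first $n_\ell\le b_c$ draws from its reserve. Further draws come from a common pool, which has size $\rho_cM$ when class $c$ arrives. The horizon scales with $\rho_c^2$. Since expected cost scales with the square root of the horizon, the bound on the expected fraction of the pool that a class consumes does not depend on $\rho_c$.

> **Algorithm 1: Lazy Dithered Calibration**
>
> Set $\rho_1=1-\eta$. For $c=1,\dots,C$:
>
> 1. Set the horizon $N_c=\max\{b_c,\lfloor(1-\eta)\rho_c^2\bar N_c\rfloor\}$.
> 2. For $j=\ell,\dots,1$, extend the class sample to size $n_j$. If $\operatorname{rd}$ is constant on $R_j$, let $T_c$ be that value and go to step 4.
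> 3. Extend the sample to size $N_c$ and compute $T_c$ from (1).
> 4. Let $\nu_c$ be the number of draws beyond the first $n_\ell$, and set $\rho_{c+1}=\rho_c-\nu_c/M$.
>
> Return $\Gamma(x)=\{c:S_c(x)\le T_c\}$.

## 6 Conclusion and Future Work

Under a fixed calibration budget, the optimal disagreement constant is $\sum_ca_c$, and it is compatible with exact coverage. The larger constant $(\sum_ca_c^{2/3})^{3/2}$ is the price of fixing the allocation in advance.

Our results concern a fixed score and a budget on examples inspected. They do not show that the gain survives retraining after old examples have been deleted. We report no experiments, and our finite-budget constants are not optimized, so we claim no gain at a few dozen examples per class. The exact constants along the frontier and for seedless rules remain open.

## A Proofs and Additional Theoretical Results

We analyze one class, then the budget, and deduce the upper bounds. The lower bounds follow. We regard each class as having an infinite stream of examples, so that $\hat q$ in (1) is defined even when the algorithm stops early.

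### A.1 Calibration of One Class

**Lemma 1 (Dither identities).** *For any CDF $H$ and any $z,z'\in[-\infty,\infty]$,*
$$\mathbb E_UH(\operatorname{rd}z)=H^\beta(z),\qquad \mathbb E_U|H(\operatorname{rd}z)-H(\operatorname{rd}z')|=|H^\beta(z)-H^\beta(z')|.$$
*The map $\operatorname{rd}$ is nonconstant on a given interval of length $s$ with probability $\min(1,s/\beta)$.*

*Proof.* For finite $z$, the fractional part of $z/\beta+U$ is uniform. Hence $\operatorname{rd}z-z$ is uniform on $(-\beta/2,\beta/2]$, which gives the first identity. The second follows because $H\circ\operatorname{rd}$ is nondecreasing for every $U$. The jumps of $\operatorname{rd}$ form a uniformly shifted grid of spacing $\beta$, which gives the last claim. ∎

Let $\Delta_j=\|\hat G_j-G\|_\infty$. The Dvoretzky–Kiefer–Wolfowitz inequality (Massart, 1990) states that $\Pr(\Delta_j>t)\le2e^{-2n_jt^2}$. Integrating gives $\mathbb E\Delta_j^2\le1/n_j$.

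**Lemma 2 (Nested estimator).** *Let $\xi=G(\hat q)$ and $d=3e^{-\lambda^2}/\sqrt N$. The law of $\xi$ does not depend on $G$. For every $u\in[p-d,p+d]$ and $t>0$,*
$$|\mathbb E\xi-u|\le d,\qquad \|\xi-p\|_2\le\frac4{\sqrt N},\qquad \Pr(|\xi-p|>t)\le3e^8e^{-bt^2}.\tag{2}$$
*Some such $u$ gives $\mathbb E\xi=p$. Along any sequence with $N,\lambda\to\infty$ and $|u-p|\le d$, we have $\sqrt N(\xi-p)\Rightarrow\mathcal N(0,\sigma^2)$.*

*Proof.* A nondecreasing map commutes with order statistics and with projections onto intervals. Thus $\xi$ is a fixed function of $\omega$ and the independent uniforms $G(W_i)$. Its law is therefore universal. Its mean is continuous and piecewise linear in $u$.

Since $\lambda\ge\lambda_0$, we have $d\le\min(p,\alpha,N^{-1/2})$. Let $y=G(\hat z_u)$. The uniform order statistic of rank $i$ has mean $i/(N+1)$ and lies within $\Delta_0$ of that mean. Hence

$$\mathbb Ey=u,\qquad |y-p|\le\Delta_0+\frac1{N+1}+d\le\Delta_0+\frac2{\sqrt N}\le\Delta_0+w_0.\tag{3}$$

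A finite empirical quantile of level $s$ has $G$-value within $\Delta_j$ of $s$. Together with the convention on infinite endpoints, this gives, for $v\in[0,1]$,

$$\operatorname{dist}(v,G(I_j))\le(|v-p|+\Delta_j-3w_j)_+.$$

Put $\Lambda=\max_{0\le j\le\ell}(\Delta_j-w_j)_+$. As $w_0\le w_j$, every $G(I_j)$ meets both $[y-2\Lambda,y+2\Lambda]$ and $[p-\Lambda,p+\Lambda]$. Projection onto an interval maps any interval that meets it into itself. Therefore

$$|\xi-y|\le2\Lambda,\qquad |\xi-p|\le\max(|y-p|,\Lambda).\tag{4}$$

Since $n_jw_j^2\ge\lambda^22^{j/2}$,

$$\Pr(\Lambda>t)\le\sum_{j=0}^\ell2\exp\big(-2\lambda^22^{j/2}-2n_jt^2\big).\tag{5}$$

Integrating and using $\lambda\ge2$,

$$\mathbb E\Lambda^2\le\frac1N\sum_{j\ge0}2^je^{-2\lambda^22^{j/2}}\le\frac{2e^{-2\lambda^2}}N.$$

So $\|\xi-y\|_2\le d$. With (3), this proves the first two bounds in (2). The intermediate value theorem on $[p-d,p+d]$ then gives a level with $\mathbb E\xi=p$.

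Every $n_j$ with $j\le\ell$ is at least $b/2$, so the right side of (5) is at most $e^{-bt^2}$. By (3) and the inequality $2(s-2)_+^2\ge s^2-8$, we have $\Pr(|y-p|>t)\le2e^8e^{-Nt^2}$. Now (4) gives the tail bound.

Finally, when $N,\lambda\to\infty$, the rank defining $y$ is $Np+o(\sqrt N)$. The central limit theorem for uniform order statistics gives $\sqrt N(y-p)\Rightarrow\mathcal N(0,\sigma^2)$, and $\sqrt N\|\xi-y\|_2\to0$. ∎

**Lemma 3 (Expected cost).** *Suppose $G(\tilde q)=p$ and $G$ has density at least $\gamma>0$ on $[\tilde q-\beta,\tilde q+\beta]$. Then $\mathbb E\nu\le75\lambda\sqrt N/(\gamma\beta)$.*

*Proof.* Every $z\in[-\infty,\infty]$ satisfies $\min(\beta,|z-\tilde q|)\le|G(z)-p|/\gamma$. Each endpoint of $I_j$ has $G$-value within $3w_j+\Delta_j$ of $p$. The interval $R_j$ is no longer than $I_j$ and is independent of $U$.

By Lemma 1 and $\mathbb E\Delta_j\le n_j^{-1/2}\le w_j/2$, sampling continues past size $n_j$ with probability at most

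$$\mathbb E\min(1,|I_j|/\beta)\le\frac{6w_j+2\mathbb E\Delta_j}{\gamma\beta}\le\frac{7w_j}{\gamma\beta}.$$

For $1\le j\le\ell$ we have $2^{-j}N>1/2$, so continuing costs $n_{j-1}-n_j\le n_j\le2^{1-j}N$ draws. Summing and using $14\sum_{j\ge1}2^{-j/4}<75$ completes the proof. ∎

### A.2 Budget and Coverage

**Proof of Theorem 1(i).** If $N_c=b_c$, then $\nu_c=0$. Otherwise $\nu_c\le N_c\le(1-\eta)\rho_cM$. By induction, $\rho_{c+1}\ge\eta\rho_c>0$. The total number of draws is thus at most $\sum_cb_c+\rho_1M\le M$.

The horizon $N_c$ depends only on the data and randomness of earlier classes, and $\hat q_c$ does not involve $U_c$. Lemmas 1 and 2 give

$$\mathbb E[F_c(T_c)\mid N_c]=\mathbb E[G_c(\hat q_c)\mid N_c]=p.\qquad∎$$

**Lemma 4 (Available horizon).** *Suppose each class satisfies the hypothesis of Lemma 3, with constant $\gamma_c$. Set*
$$\Theta=\frac{75\lambda}{\eta M}\sum_c\frac{\sqrt{\bar N_c}}{\gamma_c\beta_c}.$$

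*(a) For every $c$, $\mathbb E|\xi_c-p|\le16e^\Theta/\sqrt{\bar N_c}$.*

*(b) Consider any sequence of instances with $\bar N_c=M$, with $\eta,\Theta\to0$, and with $\lambda,b_c\to\infty$. Then $\sqrt M(\xi_c^A-p,\ \xi_c^B-p)$ is uniformly integrable and converges in law to a pair of independent $\mathcal N(0,\sigma^2)$ variables. In particular,*
$$\sqrt M\,\mathbb E|\xi_c^A-\xi_c^B|\to2\sigma/\sqrt\pi.$$

*Proof.* Let $x_c=\nu_c/(\rho_cM)\le1-\eta$. Either $N_c=b_c$ and $x_c=0$, or $\sqrt{N_c}\le\rho_c\sqrt{\bar N_c}$. By Lemma 3, the conditional mean of $x_c$ given the earlier classes is at most $75\lambda\sqrt{\bar N_c}/(M\gamma_c\beta_c)$. Since

$$\rho_{c+1}^{-1}=\rho_c^{-1}(1-x_c)^{-1}\le\rho_c^{-1}(1+x_c/\eta),$$

iteration gives $\mathbb E\rho_c^{-1}\le e^\Theta/(1-\eta)$. Also $\max(1,\lfloor s\rfloor)\ge s/2$, so $N_c\ge\rho_c^2\bar N_c/4$. Part (a) now follows from (2).

In (b), we have $\rho_c^{-1}\ge1$ and $\mathbb E\rho_c^{-1}\to1$, so $\rho_c^{-1}\to1$ in $L^1$. Hence $N_c/M\to1$ in probability. The bound $\sqrt{M/N_c}\le2/\rho_c$ upgrades this to $\sqrt{M/N_c}\to1$ in $L^1$.

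Let $\zeta=\sqrt{N_c}(\xi_c-p)$. Given the two horizons, $\zeta^A$ and $\zeta^B$ are independent and have second moments at most $16$. By Lemma 2 they are asymptotically normal, uniformly over horizons of at least $b_c$. Finally,

$$\mathbb E|\sqrt M(\xi_c-p)-\zeta|\le4\,\mathbb E|\sqrt{M/N_c}-1|\to0.$$

This proves (b), since $\mathbb E|\mathcal N(0,2\sigma^2)|=2\sigma/\sqrt\pi$. ∎

### A.3 Upper Bounds on Disagreement

Fix a class. Under any of (A1)–(A3), $F(q)=p$, so $G(q-\beta/2)\le p\le G(q+\beta/2)$. Choose $\tilde q$ with $G(\tilde q)=p$ and $|\tilde q-q|\le\beta/2$. Then $|\operatorname{rd}\tilde q-q|\le\beta$.

The pair $(\hat q^A,\hat q^B)$ is independent of this class's offset. Lemma 1 therefore gives

$$D_c=\mathbb E|H^\beta(\hat q^A)-H^\beta(\hat q^B)|,\tag{6}$$

$$e_c\le\mathbb E|H^\beta(\hat q)-H^\beta(\tilde q)|+\sup_{|z-q|\le\beta}|H(z)-H(q)|.\tag{7}$$

**Proof of Theorem 1(ii).** Take

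$$\beta_c=\beta_M,\qquad \bar N_c=M,\qquad \lambda=1/\eta=(\beta_M\sqrt M)^{1/3},\qquad b_c=\lfloor\eta M/C\rfloor.$$

For large $M$ these parameters are admissible, and $b_c\ge\lfloor M^{5/6}/C\rfloor$.

The density of $G$ is $[F(z+\beta/2)-F(z-\beta/2)]/\beta$. By differentiability at $q$, it tends to $f$ uniformly on $|z-q|\le2\beta$. Likewise the density of $H^\beta$ tends to $h$ there. Lemma 4 applies with $\gamma=f/2$, and $\Theta=O((\beta_M\sqrt M)^{-1/3})\to0$.

Thus $\xi-p=O_P(M^{-1/2})=o_P(\beta)$. It follows that $|\hat q-\tilde q|\le\beta$ with probability tending to one, and so

$$\sqrt M\Big(H^\beta(\hat q)-H^\beta(\tilde q)-\frac hf(\xi-p)\Big)\to0\quad\text{in probability}.\tag{8}$$

To pass to expectations, we claim that there is a constant $K_0$ such that, for all small $\beta$,

$$|H^\beta(z)-H^\beta(\tilde q)|\le K_0|G(z)-p|\qquad\text{for all }z\in[-\infty,\infty].\tag{9}$$

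For $|z-q|\le2\beta$, this follows from the density limits. For the remaining $z$, note that (A1) and monotonicity give constants $k',K'>0$ with

$$|H(v)-H(q)|\le K'\min(1,|v-q|),\qquad |F(v)-p|\ge k'\min(1,|v-q|)\qquad\text{for all }v.$$

If $|z-q|>2\beta$, all points averaged on the left of (9) lie within $2|z-q|$ of $q$. The points averaged in $G(z)$ lie on one side of $q$, at distance at least $\frac34|z-q|$. This proves (9).

By (9) and Lemma 4(b), the convergence in (8) holds in $L^1$. Then (6) yields

$$\sqrt M\,D_c\to\frac hf\cdot\frac{2\sigma}{\sqrt\pi}=a_c.$$

Equations (7) and (9) give $e_c=O(M^{-1/2}+\beta)=O(\beta)$. Taking $H=F$ gives $\mathbb E|F(T)-p|=O(\beta)$. ∎

**Coverage for every seed.** We have $T+\beta\ge\hat q+\beta/2$, so $F(T+\beta)\ge G(\hat q)$. The right side has mean $p$ given all the offsets. The preceding proof applies to the threshold $T+\beta$ after replacing $H$ by $H(\cdot+\beta)$ and allowing a further $O(\beta)$ in (7). Both the density limit and the bound $2|z-q|$ remain valid under this shift.

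**Lemma 5 (Uniform bound).** *Suppose that on $[q-s,q+s]$, $F$ has density at least $\gamma$ and $H$ is $\bar h$-Lipschitz. If $\beta\le s/2$, the hypothesis of Lemma 3 holds. Moreover, with $\tau_c=3e^8\exp(-b\gamma^2s^2/9)$,*
$$D_c\le\frac{\bar h}\gamma\,\mathbb E|\xi^A-\xi^B|+2\tau_c,\qquad e_c\le\bar h\beta+\frac{\bar h}\gamma\,\mathbb E|\xi-p|+\tau_c.$$

*Proof.* On $[\tilde q-s/2,\tilde q+s/2]$, $G$ has density at least $\gamma$ and $H^\beta$ has density at most $\bar h$. The estimator $\hat q$ lies in this interval whenever $|\xi-p|\le\gamma s/3$. By (2), that fails with probability at most $\tau_c$. Apply (6) and (7), bounding differences of CDFs by $1$ on the failure events. ∎

**Attainment in Theorem 2(i).** Fix $\epsilon\in(0,1/4)$. By (A2), choose $s$ such that $F'\ge(1-\epsilon)f$ and $H'\le(1+\epsilon)h$ on $[q-2s,q+2s]$, for every class. For small $r$, each reweighted quantile lies within $s$ of $q$, and each reweighted density is at least $(1-2\epsilon)f$ on that interval.

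Lemma 5 then applies with the same constants throughout $[-r,r]^C$. Uniformly in $\theta$, we have $\Theta\to0$ and $\sqrt M\tau_c\to0$. Lemma 4(b) holds along any sequence of values of $\theta$, so

$$\sup_\theta\mathcal E(\theta)\to0,\qquad \limsup_M\ \sup_\theta\sqrt M\,D(\theta)\le\frac{1+\epsilon}{1-2\epsilon}\sum_ca_c.$$

Let $r\downarrow0$ and then $\epsilon\downarrow0$. ∎

**Proof of Theorem 3(i).** Take $\eta=1/2$, $\lambda=\lambda_0$, and

$$b_c=\lfloor m_c^\star/2\rfloor,\qquad \beta_c=\frac L{f_c\sqrt{m_c^\star}},\qquad \bar N_c=\min\Big\{M,\ \frac{L^2m_c^\star}{(150\kappa\lambda_0)^2}\Big\}.$$

If $k\le\min(1,\delta)/2$, then $m_c^\star\ge4$, $b_c\ge m_c^\star/4$ and $\beta_c\le\delta/(2f_c)$. Lemma 5 applies with $s=\delta/f_c$, $\gamma=f_c/\kappa$ and $\bar h=\kappa h_c$. These choices give $\Theta\le\sum_cm_c^\star/M=1$.

By Lemmas 4(a) and 5, after decreasing $k$ if necessary,

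$$D_c\le K\Big(\frac{a_c}{\sqrt M}+\frac{a_c}{L\sqrt{m_c^\star}}+e^{-km_c^\star}\Big),\qquad e_c\le K\Big(\frac{La_c}{\sqrt{m_c^\star}}+e^{-km_c^\star}\Big).$$

The second bound uses $L\ge1$ and $m_c^\star\le M$. Sum over $c$, using $\sum_ca_c/\sqrt{m_c^\star}=J^\star$. ∎

### A.4 Information Inequalities for Arbitrary Rules

When $\theta_c=t$, the $p$-quantile of class $c$ is $q_c(t)=F_c^{-1}(v(t))$, where

$$v(t)=\frac{p^2}{p+t}\quad(t\ge0),\qquad v(t)=1-\frac{\alpha^2}{\alpha-t}\quad(t\le0).$$

The function $v$ is $C^1$, with $v'(0)=-1$ and $-v'\in[4/9,1]$ for $|t|\le\min(p,\alpha)/2$. Put

$$\psi_c(t)=H_c(q_c(t)),\qquad \sigma_r^2=\min_{|t|\le r}(p+t)(\alpha-t).$$

Under (A2), $\psi_c'(0)=-h_c/f_c$.

Fix the seed and a deployment input $x$. Let $g_c(\theta)$ be the conditional probability that $c\in\Gamma(x)$. Let $m_d(\theta)$ be the conditional expected number of draws from class $d$. It does not depend on $x$, and $\sum_dm_d(\theta)\le M$. The two runs are independent given the seed. With expectations over the seed and $X$, this gives

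$$D_c(\theta)=\mathbb E[2g_c(1-g_c)],\qquad e_c(\theta)=\mathbb E|g_c-o_c|,\qquad o_c=\mathbb I\{S_c(X)\le q_c(\theta_c)\}.\tag{10}$$

The first part of the next lemma is the sequential Cramér–Rao argument (Wolfowitz, 1947), and the second is a Neyman–Pearson argument. Let $\varphi$ and $\Phi$ be the standard normal density and CDF, and set $\mathcal I=\varphi\circ\Phi^{-1}$.

**Lemma 6.** *The function $g_c$ is a polynomial in $\theta$. On $[-r,r]^C$,*
$$\sum_d\frac{(\partial_dg_c)^2}{m_d(\theta)}\le\frac{g_c(1-g_c)}{\sigma_r^2},\tag{11}$$
*where a term with $m_d(\theta)=0$ has zero numerator and is omitted. If the rule never draws more than $n$ examples from class $c$, then*
$$|\partial_cg_c|\le\frac{\sqrt n}{\sigma_r}\big(\mathcal I(g_c)+\epsilon_n\big),\tag{12}$$
*for a positive sequence $\epsilon_n\to0$ depending only on $\alpha$.*

*Proof.* An example of class $d$ can be generated from a Bernoulli$(p+\theta_d)$ bit and further randomness whose law does not involve $\theta$. At most $M$ bits per class are needed, so $g_c$ is a polynomial.

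Let $B_i$ be the bit of draw $i$. The derivative in $\theta_d$ of the log-likelihood of the run is

$$\Sigma_d=\sum_{i=1}^M\mathbb I\{\text{draw }i\text{ is made from class }d\}\,\frac{B_i-p-\theta_d}{(p+\theta_d)(\alpha-\theta_d)}.$$

The indicators are predictable, and at each step at most one is nonzero. Thus the $\Sigma_d$ are centered and mutually orthogonal, with $\mathbb E\Sigma_d^2\le m_d(\theta)/\sigma_r^2$. Since

$$\partial_dg_c=\mathbb E\big[(\mathbb I\{c\in\Gamma(x)\}-g_c)\Sigma_d\big],$$

Bessel's inequality gives (11).

For (12), generate all $n$ bits of class $c$ in advance, and let $Z_n$ be their standardized sum. Then

$$|\partial_cg_c|\le\frac{\sqrt n}{\sigma_r}\big|\mathbb E[\mathbb I\{c\in\Gamma(x)\}Z_n]\big|.$$

The bias stays in a compact subset of $(0,1)$. By the central limit theorem and $\mathbb EZ_n^2=1$, we can couple $Z_n$ with a standard normal $Z$ so that $\mathbb E|Z_n-Z|\le\epsilon_n\to0$, uniformly in the bias. Among events of probability $g$, a tail event of $Z$ maximizes the absolute value of the integral of $Z$, and the maximum is $\mathcal I(g)$. This proves (12). ∎

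### A.5 Local Minimax Lower Bounds

Take $r$ small enough for local consistency to hold on $[-r,r]^C$, and let bars denote averages over this cube. Define

$$a_c(r)=\frac{2\sigma_r}{\sqrt\pi}\cdot\frac{\psi_c(-r)-\psi_c(r)}{2r}.$$

Then $a_c(r)\to a_c$ as $r\downarrow0$.

**Proof of Theorem 2(i) and (ii).** Suppose class $c$ is sampled at most $n=n(M)$ times, with $n\to\infty$. Let

$$\Psi_n(s)=\int_0^s\frac{2u(1-u)}{\mathcal I(u)+\epsilon_n}\,du,$$

and define $\Psi$ in the same way with $\epsilon_n=0$. Substituting $u=\Phi(z)$ gives

$$\Psi(1)=\int_{\mathbb R}2\Phi(z)(1-\Phi(z))\,dz=\frac2{\sqrt\pi}.$$

So $\Psi$ is continuous on $[0,1]$, and $\Psi_n\to\Psi$ uniformly by dominated convergence. By (12),

$$\int_{-r}^r2g_c(1-g_c)\,d\theta_c\ge\frac{\sigma_r}{\sqrt n}\Big[\Psi_n(g_c|_{\theta_c=-r})-\Psi_n(g_c|_{\theta_c=r})\Big].\tag{13}$$

The event $\{q_c(r)<S_c(X)\le q_c(-r)\}$ has probability $\psi_c(-r)-\psi_c(r)>0$. On this event, local consistency and (10) force

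$$g_c|_{\theta_c=-r}\to1,\qquad g_c|_{\theta_c=r}\to0,\tag{14}$$

in mean over $X$, the seed and the other coordinates of $\theta$. Averaging (13) over this event gives

$$\liminf_M\sqrt n\,\bar D_c\ge a_c(r).\tag{15}$$

For (i), take $n=M$, sum over $c$, use $\sup_\theta D\ge\bar D$, and let $r\downarrow0$.

For (ii), let $m_c$ be the deterministic sample sizes. By (11), $g_c$ changes by at most $r\sqrt{m_c}/\sigma_r$ as $\theta_c$ crosses $[-r,r]$. Since (14) holds for every small $r$, we must have $m_c\to\infty$. Applying (15) with $n=m_c$, and then Hölder's inequality, gives

$$\bar D\ge(1-o(1))\sum_c\frac{a_c(r)}{\sqrt{m_c}}\ge(1-o(1))\frac{(\sum_ca_c(r)^{2/3})^{3/2}}{\sqrt M}.$$

Let $r\downarrow0$. ∎

**Proof of Theorem 2(iii).** Define

$$\Xi(s)=\int_0^s2\sqrt{u(1-u)}\,du.$$

This function is $C^1$ and $1$-Lipschitz, with $\Xi(1)=\pi/4$. Let $\mu_c(\theta)=\mathbb E_X\Xi(g_c(\theta))$. By dominated convergence, $\mu=(\mu_1,\dots,\mu_C)$ is $C^1$.

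Without a seed, the numbers $m_d(\theta)$ are deterministic. Minkowski's inequality, (10) and (11) give

$$\Big(\sum_d\frac{(\partial_d\mu_c)^2}{m_d(\theta)}\Big)^{1/2}\le\frac{D_c(\theta)}{\sigma_r}.$$

Apply Hadamard's determinant inequality, followed by the arithmetic–geometric mean inequality for each of the two products:

$$|\det\nabla\mu(\theta)|\le\prod_c\frac{D_c(\theta)}{\sigma_r}\prod_d\sqrt{m_d(\theta)}\le\Big(\frac{\sqrt M\,D(\theta)}{\sigma_rC^{3/2}}\Big)^C.\tag{16}$$

If some $m_d(\theta)=0$, a column of the Jacobian vanishes and (16) still holds.

Let $\epsilon=\sup_\theta\mathcal E(\theta)$, which tends to zero. By (10), $|\mu_c(\theta)-\frac\pi4\psi_c(\theta_c)|\le\epsilon$ throughout the cube.

The Poincaré–Miranda theorem states that a continuous map from a cube in $\mathbb R^C$ to $\mathbb R^C$ has a zero if, for each $c$, its $c$th coordinate is nonnegative on one of the two faces perpendicular to axis $c$ and nonpositive on the other. Applied to translates of $\mu$, it shows that the image of $\mu$ contains

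$$\prod_c\Big[\tfrac\pi4\psi_c(r)+\epsilon,\ \tfrac\pi4\psi_c(-r)-\epsilon\Big].$$

By the area formula, the volume of the image is at most $(2r)^C\sup_\theta|\det\nabla\mu|$. Combining this with (16) gives

$$\liminf_M\ \sup_\theta\sqrt M\,D(\theta)\ge\frac{\pi^{3/2}}8\,C^{3/2}\Big(\prod_ca_c(r)\Big)^{1/C}.$$

Let $r\downarrow0$. ∎

### A.6 The Finite-Budget Lower Bound

**Proof of Theorem 3(ii).** For $|t|\le r$ we have $|v(t)-p|\le r$, so (A3) gives $|q_c(t)-q_c|\le\delta/(2f_c)$. Reweighting multiplies densities by factors in $[1/2,3/2]$. This verifies the claim in Section 4 that the reweighted instances satisfy (A3) with $(2\kappa,\delta/2)$.

It also follows that $q_c(t)$ is continuous and strictly decreasing on $[-r,r]$. The difference quotients of $-\psi_c$ lie in $[k_1a_c,k_2a_c]$, where $k_1,k_2>0$ depend only on $\alpha$ and $\kappa$.

Let $A_c=\{x:q_c(r/2)<S_c(x)\le q_c(-r/2)\}$. For $x\in A_c$, define $t(x)\in[-r/2,r/2]$ by $q_c(t(x))=S_c(x)$. Then $o_c=\mathbb I\{\theta_c\le t(x)\}$ on $A_c$. For $0<\varepsilon\le r/2$, set

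$$\phi(\theta_c,x)=\mathbb I\{x\in A_c\}\Big(1-\frac{|\theta_c-t(x)|}\varepsilon\Big)_+.$$

The bounds on the slopes of $\psi_c$ imply

$$Q(A_c)\ge k_1a_cr,\qquad \mathbb E_X\phi(\theta_c,X)^2\le2k_2a_c\varepsilon.\tag{17}$$

For $x\in A_c$ and any $C^1$ function $y$ of $\theta_c$, integration by parts over $[-r,r]$ gives

$$\int\phi\,|\partial_cy|\ge\int(\partial_c\phi)\,y\ge1-\frac1\varepsilon\int|y-o_c|.$$

Write $\langle\cdot\rangle$ for the average over $\theta$, the seed and $X$. By (17),

$$\frac{k_1a_c}2\le\frac{\langle|y-o_c|\rangle}\varepsilon+\langle\phi\,|\partial_cy|\rangle.\tag{18}$$

We apply (18) twice.

*The term $J^\star/L$.* Take $y=g_c$. By (11), $|\partial_cg_c|\le\sqrt{g_c(1-g_c)m_c(\theta)}/\sigma_r$. Since $m_c(\theta)$ does not depend on $X$, Cauchy–Schwarz and (17) give

$$\frac{k_1a_c}2\le\frac{\bar e_c}\varepsilon+\frac1{\sigma_r}\sqrt{k_2a_c\varepsilon\,\bar D_c\,\langle m_c\rangle}.$$

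Choose $\varepsilon=4L/(k_1\sqrt{m_c^\star})$, which is at most $r/2$ if $k\le k_1r/8$. Divide by $\sqrt{m_c^\star}$ and sum over $c$. We have

$$a_c(m_c^\star)^{-3/2}=\frac{J^\star}M,\qquad \sum_c\sqrt{\bar D_c\langle m_c\rangle}\le\sqrt{\bar DM},$$

and therefore

$$\frac{k_1J^\star}2\le\frac{k_1\bar{\mathcal E}}{4L}+\frac2{\sigma_r}\sqrt{\frac{k_2LJ^\star\bar D}{k_1}}.$$

As $\bar{\mathcal E}\le LJ^\star$, this yields

$$\bar D\ge\frac{\sigma_r^2k_1^3}{64k_2}\cdot\frac{J^\star}L.\tag{19}$$

*The term $J^\dagger$.* Take $y=\frac4\pi\Xi(g_c)$ and $\varepsilon=r/2$. Then $|y-o_c|\le\frac4\pi|g_c-o_c|$. By (11) and $m_c(\theta)\le M$, we also have $|\partial_cy|\le\frac4\pi\cdot2g_c(1-g_c)\sqrt M/\sigma_r$. Summing (18) over $c$ gives

$$\frac{\pi k_1}8\sum_ca_c\le\frac{2\bar{\mathcal E}}r+\frac{\sqrt M\,\bar D}{\sigma_r}.$$

The restriction on $L$ implies

$$\bar{\mathcal E}\le L\sum_c\frac{a_c}{\sqrt{m_c^\star}}\le k\sum_ca_c\le\frac{k_1r}8\sum_ca_c.$$

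Hence

$$\bar D\ge\frac{(\pi-2)k_1\sigma_r}8\,J^\dagger.\tag{20}$$

Averaging (19) and (20), and decreasing $k$ if necessary, completes the proof. ∎

**Mixture deployment laws.** If $Q$ is a mixture of the $P_c$, one may prefer to reweight it together with them. Its density relative to the original $Q$ is then $1+O(r)$ and lies in $[1/2,3/2]$. Both $D(\theta)$ and $\mathcal E(\theta)$ change by at most this factor. Theorem 2 is therefore unchanged, and Theorem 3 changes only in its constants.
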